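# Minimum Buffer Size for Directed bittide Networks in the Fluid Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Lall and Spalink computed the limiting occupancy of the elastic buffers in a directed bittide network under proportional control. We ask how much of this occupancy is forced by the network, whatever the controller. We use their fluid model, with a simultaneous start, known positive latencies, and constant unknown oscillator frequencies in an interval of width $\Delta$. Each node may use any causal, possibly time-varying, function of its own occupancies.

For every strongly connected network on $n$ nodes, the least achievable worst-case buffer excursion is within $\Delta l^{\max}$ of $\Delta\Gamma$. Here $l^{\max}$ is the largest link latency, and $\Gamma$ is an explicit measure of how soon nearby nodes can hear from a common source. Linear controllers attain this value up to a factor $O(\log^3 n)$ and an additive term $2\Delta l^{\max}$. On some networks every linear controller loses a factor $\Omega((\log n/\log\log n)^2)$, and on others proportional control loses an exponential factor at every gain. The bounds for linear control come from a correspondence with the group Steiner tree problem and its linear relaxation.

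## 1 Introduction

In a bittide system, machines send frames to each other continuously, each at the rate of its own oscillator. Arriving frames wait in an elastic buffer, and each machine adjusts its oscillator using the occupancies it observes [2]. A buffer must be long enough to hold the largest excursion of its occupancy, and this length adds to the delay of the link.

Lall and Spalink [1] analyzed proportional control on a directed graph with link latencies, and gave a formula for the limiting occupancy. Because of the latencies, raising the gain does not in general drive the relative occupancy to zero. This suggests a question. Is the remaining occupancy a property of the network, or of the controller? More precisely, what is the smallest buffer with which a given directed network can be operated at all?

We answer this question in the fluid model of [1], with its constant base frequencies and steady initial conditions, for positive latencies. The obstruction is easy to describe. Suppose two nodes feed the same receiver, and until time $t$ there is no oscillator of which both have heard. Their clocks can then drift apart by about $\Delta t$ frames, and the receiver's two buffers must absorb the difference. The same applies to a longer chain of links, whose buffers share the burden. Our results are as follows.

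- **These obstructions are the only ones.** They determine the achievable buffer sizes on every strongly connected network, up to $\Delta l_e$ on a link of latency $l_e$ (Theorem 1).
- **Proportional control can be far from the limit.** On some networks with equal latencies $l$, the optimal excursion is at most $3\Delta l$, while proportional control needs buffers exponential in $n$ at every gain (Proposition 1).
- **The cost of linearity is polylogarithmic.** Time-varying linear controllers lose a factor of at most $O(\log^3 n)$, apart from terms of order $\Delta l^{\max}$. They sometimes lose $\Omega((\log n/\log\log n)^2)$ (Theorem 3 and Corollary 2).
- **The limit is hard to compute.** It cannot be approximated in polynomial time within $\log^{2-\varepsilon}n$, unless NP has randomized quasi-polynomial-time algorithms (Corollary 2).

The controllers we construct are designed for a known network and use exact fluid measurements. They serve to locate the limit, and are not proposed for hardware.

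## 2 Notation

A *network* is a strongly connected directed graph $\mathcal G=(\mathcal V,\mathcal E)$ without self-loops, with $\mathcal V=\{1,\dots,n\}$, $n\ge2$, and a latency $l_e>0$ on each link. The extreme latencies are $l^{\min}$ and $l^{\max}$. Let $d(i,j)$ be the least total latency of a directed path from $i$ to $j$. We write $a^+=\max(a,0)$, and $\mathbf 1$ is the vector of ones.

A ***chain*** $W=(v_0,e_1,v_1,\dots,e_r,v_r)$ is a walk which may traverse each link in either direction. Its length is $|W|=r\ge0$. For $a\in\mathbb R^{\mathcal E}$, let $a(W)=\sum_s a_{e_s}$.

For nonzero $Z\in\mathbb R^n$, let $\widehat Z$ be the probability vector with entries $|Z_y|/\|Z\|_1$. The triangle inequality gives
$$
\tfrac12\|\widehat Z-\widehat{Z'}\|_1\le \|Z-Z'\|_1/\|Z'\|_1 . \tag{1}
$$

## 3 Modeling

### 3.1 Fluid model

Following [1], the clock phase at node $j$ and the occupancy of the buffer on a link $e=i\to j$ satisfy
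$$
\dot\theta_j=\omega^{\mathrm u}_j+c_j,\qquad \beta_e(t)=\theta_i(t-l_e)-\theta_j(t)+\lambda_e ,
$$
where $c_j$ is the correction chosen by the node. We assume steady initial conditions. That is, $\theta(t)=\theta^0+\omega^{\mathrm u}t$ for $t\le0$, and occupancy is measured relative to its initial value, by $\tilde\beta_e(t)=\beta_e(t)-\beta_e(0)$.

Write $\omega^{\mathrm u}=\omega^0\mathbf 1+w$, where $\omega^0$ is the nominal frequency. Fix $\Delta>0$, and call $w$ ***admissible*** if $\|w\|_\infty\le\Delta/2$. Let $u_j(t)=\int_0^tc_j$, with $u_j(t)=0$ for $t\le0$, and let $x_j(t)=w_jt+u_j(t)$ be the phase deviation. For $e=i\to j$ and $t\ge0$ we have
$$
\tilde\beta_e(t)=x_i(t-l_e)-x_j(t)+l_ew_i \tag{2}
$$
or equivalently
$$
\tilde\beta_e(t)=x_i(t)-x_j(t)-\bigl(u_i(t)-u_i(t-l_e)\bigr). \tag{3}
$$

### 3.2 Controllers

A node knows the corrections it has applied. Observing $\tilde\beta_e$ at node $j$ is therefore equivalent to observing
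$$
s_e(t)=\tilde\beta_e(t)+u_j(t)=(w_i-w_j)t+u_i(t-l_e). \tag{4}
$$

**Definition 1.** A ***controller*** consists of one causal map for each node $j$. It takes the continuous signals $s_e$ on the links into $j$ to a locally absolutely continuous signal $u_j$ with $u_j(0)=0$. The maps may depend on the network and on $\Delta$. The controller is ***linear*** if all of the maps are linear.

For example, proportional control is the linear controller $\dot u_j=k\sum_{e}(s_e-u_j)$, with the sum over links into $j$. Since $l^{\min}>0$, the method of steps gives a unique closed-loop response $u_j(t;w)$ for each $w\in\mathbb R^n$. For a linear controller this response is linear in $w$.

**Definition 2.** A controller ***achieves*** $b\in\mathbb R^{\mathcal E}$ if $|\tilde\beta_e(t)|\le b_e$ for all links $e$, all $t\ge0$ and all admissible $w$. Let $b^\star$ be the infimum of the scalars $b$ such that some controller achieves $b\mathbf 1$. Let $b^{\mathrm{lin}}$ be the same infimum over linear controllers.

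Achieving $b$ means that buffers of length $2b_e$, started half full, never overflow or underflow.

### 3.3 Propagation of information

Links carry frames before the controllers start, so by (4) a node sees the relative frequencies of its in-neighbors at once. Everything else must travel over the links. We therefore define
$$
\tau(j,j)=0,\qquad \tau(y,j)=\min_{z\,\mid\, y\to z}d(z,j)\quad\text{for }y\ne j .
$$
We have $\tau\le d$, and $\tau=(d-l)^+$ when all latencies equal $l$. The ***view*** of node $j$ at time $t$ is
$$
N_j(t)=\{y\mid \tau(y,j)\le t\}.
$$
For a link $e=i\to j$ we have $i,j\in N_j(0)$ and $N_i(t-l_e)\subseteq N_j(t)$.

Call a family of functions $U_j(t;w)$, defined for $t\ge0$ and $w\in\mathbb R^n$, ***local*** if $U_j(t;w)=U_j(t;w')$ whenever $w-w'$ is constant on $N_j(t)$.

**Lemma 1.** *The closed-loop response $u$ of any controller is local.*

*Proof.* We use induction on $\lceil t/l^{\min}\rceil$. Suppose $w-w'$ is constant on $N_j(t)$, and consider (4) for a link $e=i\to j$ at a time $t'\le t$. The first term is the same for $w$ and $w'$, because $i,j\in N_j(t)$. The second term is zero if $t'\le l_e$. Otherwise it is the same for $w$ and $w'$ by induction, because $N_i(t'-l_e)\subseteq N_j(t)$. So node $j$ has the same inputs on $[0,t]$, and hence the same output. ∎

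The same proof applies if nodes also send messages about their observations along the links. Our lower bounds use only Lemma 1, together with linearity in $w$ where relevant, so such messages do not affect them.

Conversely, locality is essentially the only constraint, because a node can pass on what it knows by slightly modulating its clock.

**Lemma 2.** *Suppose $U$ is local, $U(0;w)=0$ for all $w$, and each $U_j(\cdot\,;w)$ is $\Lambda$-Lipschitz for admissible $w$. For every $\eta>0$ there is a controller with*
$$
|u_j(t;w)-U_j(t;w)|\le\eta,\qquad |c_j|\le\Lambda+\eta
$$
*for all $j$, all $t\ge0$ and all admissible $w$. If $U$ is linear in $w$, then the controller is linear.*

*Proof.* Choose $0<h\le l^{\min}$ and $\alpha>0$, and divide time into slots $[mh,(m+1)h]$. Node $j$ outputs $u_j=\bar u_j+\sigma_j$. Here $\bar u_j$ is continuous and is affine on each slot, and on slot $m$
$$
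\sigma_j(t)=\alpha\sum_y (w_y-w_j)\sin\bigl(\pi y(t-mh)/h\bigr).
$$
The sum is over those $y$ for which node $j$ has learned $w_y-w_j$ by time $mh$. Note that $\sigma_j$ vanishes at the ends of each slot.

For a link $e=i\to j$, node $j$ learns $w_i-w_j=s_e(h)/h$ at time $h$. From then on it can read $u_i(t-l_e)$ from (4). On a slot, the functions $1$, $t$ and the $n$ sines are linearly independent. So once a whole slot of $u_i$ has arrived, fixed linear functionals recover the differences $w_y-w_i$ that it carries. Adding $w_i-w_j$ gives $w_y-w_j$.

Each relay takes at most $l_e+2h$, so node $j$ learns $w_y-w_j$ by time $\tau(y,j)+2nh$. This schedule does not depend on $w$. Now set
$$
\bar u_j(mh)=U_j\bigl((m-2n-1)^+h;\,w\bigr).
$$
By locality, node $j$ can evaluate this at time $(m-1)h$, which is when it is needed. For admissible $w$ we obtain
$$
|u_j-U_j|\le(2n+2)\Lambda h+\alpha n\Delta,\qquad |c_j|\le\Lambda+\alpha\pi n^2\Delta/h .
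$$
Take $h$ small, and then $\alpha$ small. If $U$ is linear, then so is every operation above. ∎

## 4 Minimum buffer size

For a chain $W$ and a set $A\subseteq\mathcal V$, define
$$
\rho_A(W)=\min_{y\in A}\,\max_{j\in W}\tau(y,j),
$$
with $\rho_\emptyset=\infty$, and write $\rho=\rho_{\mathcal V}$. Thus $\rho(W)$ is the first time at which the views of all nodes of $W$ have a common element. Let
$$
\Gamma=\max_{|W|\ge1}\frac{\rho(W)}{|W|}.
$$

**Theorem 1.** *The following hold for every network.*

1. *If some controller achieves $b$, then $b(W)\ge\Delta\bigl(\rho(W)-l(W)\bigr)$ for every chain $W$.*
2. *If $b(W)\ge\Delta\bigl(\rho(W)+l(W)\bigr)$ for every chain $W$, then for each $\eta>0$ some controller achieves $b+\eta\mathbf 1$, using corrections $|c_j|\le\Delta+\eta$.*

*In particular,*
$$
|\,b^\star-\Delta\Gamma\,|\le\Delta l^{\max}.
$$

*Proof of part 1.* Let $\epsilon=\Delta/2$ and $W=(v_0,e_1,\dots,v_r)$. We may assume $\rho(W)>l(W)$. Fix $T$ strictly between these two numbers.

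Choose times $t_0,\dots,t_r$ with maximum $T$ as follows. If $e_s$ points from $v_{s-1}$ to $v_s$ then $t_s-t_{s-1}=l_{e_s}$, and otherwise $t_s-t_{s-1}=-l_{e_s}$. All of these times are positive, and $t_0+t_r\ge2T-l(W)$.

Let $A_{-1}=\mathcal V$ and $A_s=A_{s-1}\cap N_{v_s}(T)$. Since $T<\rho(W)$, the set $A_r$ is empty. Let $w^s$ equal $\epsilon$ on $A_s$ and $-\epsilon$ elsewhere. The vectors $w^{s-1}$ and $w^s$ agree on $N_{v_s}(T)$, so Lemma 1 gives
$$
x_{v_s}(t_s;w^{s-1})=x_{v_s}(t_s;w^s)\qquad\text{for }0\le s\le r.
$$
Equation (2) gives
$$
\bigl|x_{v_{s-1}}(t_{s-1};w^{s-1})-x_{v_s}(t_s;w^{s-1})\bigr|\le b_{e_s}+\epsilon l_{e_s}\qquad\text{for }1\le s\le r.
$$
Combining these along the chain,
$$
\bigl|x_{v_0}(t_0;\epsilon\mathbf 1)-x_{v_r}(t_r;-\epsilon\mathbf 1)\bigr|\le b(W)+\epsilon\, l(W).
$$
By Lemma 1 the left side equals $|\kappa+\epsilon(t_0+t_r)|$, where $\kappa=u_{v_0}(t_0;0)-u_{v_r}(t_r;0)$. Repeating the argument with the vectors $-w^s$ gives the same bound for $|\kappa-\epsilon(t_0+t_r)|$. Hence
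$$
\epsilon\bigl(2T-l(W)\bigr)\le\epsilon(t_0+t_r)\le b(W)+\epsilon\, l(W).
$$
Let $T$ increase to $\rho(W)$. ∎

*Proof of part 2.* Let $a=b/\Delta-l$. Then $a(W)\ge\rho(W)$ for every chain, and in particular $a\ge0$. We first treat frequencies that take only two values, with $A$ the set of fast nodes. For $t\ge0$ define
$$
g_j(t;A)=\inf_{W\text{ starting at }j}\Bigl(a(W)+\bigl(t-\rho_A(W)\bigr)^+\Bigr).
$$
This function has four properties.

- **(a)** It is nondecreasing and 1-Lipschitz in $t$, since each term of the infimum is.
- **(b)** We have $g_j(0;A)=g_j(t;\emptyset)=0$ and $g_j(t;\mathcal V)=t$. The chain of length zero gives the upper bounds. The bound $g_j(t;\mathcal V)\ge t$ follows from $a(W)\ge\rho(W)$.
- **(c)** It depends on $A$ only through $A\cap N_j(t)$. Indeed, a node $y\notin N_j(t)$ has $\max_{v\in W}\tau(y,v)>t$ for every chain $W$ starting at $j$.
- **(d)** If a link $e$ joins $i$ and $j$, then $|g_i(t;A)-g_j(t;A)|\le a_e$. Indeed, prefixing $e$ to a chain adds $a_e$ to $a(W)$ and cannot decrease $\rho_A(W)$.

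We extend to all $w\in\mathbb R^n$ by integrating over level sets. For any $\xi_0<\min_yw_y$, let
$$
X_j(t;w)=\xi_0t+\int_{\xi_0}^\infty g_j\bigl(t;\{y\mid w_y>\xi\}\bigr)\,d\xi .
$$
By (b) this does not depend on $\xi_0$. By (c) it depends only on the entries of $w$ in $N_j(t)$. Adding $\zeta\mathbf 1$ to $w$ adds $\zeta t$ to $X_j$. Hence $U_j=X_j-w_jt$ is local, and $U(0;w)=0$.

Now let $w$ be admissible. By (a) and (b), the difference quotients of $X_j$ in $t$ lie between $\min_y w_y$ and $\max_y w_y$. So $U_j$ is $\Delta$-Lipschitz. By (b) and (d),
$$
|X_i(t;w)-X_j(t;w)|\le\Delta a_e\qquad\text{for }e=i\to j. \tag{5}
$$
If $u$ were exactly $U$, then (3) would give $|\tilde\beta_e|\le\Delta a_e+\Delta l_e=b_e$. Lemma 2, applied with tolerance $\eta/2$, completes the proof of part 2.

For the final claim, apply part 1 to a chain attaining $\Gamma$, and apply part 2 with $b_e=\Delta(\Gamma+l^{\max})$. ∎

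**Frames in transit.** The additive error comes from the frames on the wire. It disappears if we count those frames together with the buffered ones, using the quantity $\nu_e=\theta_i-\theta_j+\lambda_e$ of [1].

**Corollary 1.** *For every network, the infimum over controllers of the worst-case value of $|\nu_e(t)-\nu_e(0)|$, over links, times $t\ge0$ and admissible $w$, is exactly $\Delta\Gamma$.*

*Proof.* We have $\nu_e(t)-\nu_e(0)=x_i(t)-x_j(t)$. For the lower bound, repeat the proof of part 1 with every $t_s$ equal to $T<\rho(W)$; no latency terms arise. For the upper bound, use (5) with $a_e=\Gamma$, and Lemma 2. ∎

### 4.1 Examples

In these examples every link has latency $l$. Note that $\rho(W)=0$ whenever $|W|\le1$.

**One-way rings and tori.** Let $\mathcal G$ be a directed Cayley graph of a finite abelian group. Given a chain, let $y$ be $v_0$ minus the sum of the generators that the chain traverses backward. Each $v_s-y$ is then a sum of at most $|W|$ generators, so $\Gamma\le l$. Thus $b^\star\le2\Delta l$ for a one-way torus of any size and dimension, even though its directed cycles may all be long.

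**Two rings.** Take two one-way rings of $q\ge3$ links which share one node. The shared node is in every view at time $(q-2)l$. Its two predecessors are the ends of a chain of length two. From any node, the path to at least one of these predecessors passes through the shared node, so this chain has $\rho=(q-2)l$. Hence $\Gamma=(q-2)l/2$. Joining two rings therefore raises the required buffer from bounded to linear in $n$, for every controller.

**De Bruijn networks.** The nodes are the words of length $q\ge2$ over an alphabet containing $0,1,2$. A link deletes the first letter and appends a letter, and self-loops are omitted. The words $02\cdots2$ and $12\cdots2$ have a common successor. A word reaches the first of them in fewer than $q$ steps only if its last letter other than $2$ is $0$. For the second, that letter must be $1$. Since the diameter is $q$, it follows that $\Gamma=(q-1)l/2$. These networks need buffers logarithmic in $n$, although their diameter is far smaller than that of a ring.

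### 4.2 Proportional control

We now compare the limit with the controller analyzed in [1].

**Proposition 1.** *For every $q\ge2$ there is a network with $2q+1$ nodes and equal latencies $l$ which has $b^\star\le3\Delta l$, and on which the following holds. For some admissible $w$ and some link $e$, proportional control with any gain $k>0$ gives*
$$
\lim_{t\to\infty}|\tilde\beta_e(t)|\ge2^{q-2}\Delta\,(l+1/k).
$$

*Proof.* Label the nodes $-q,\dots,q$, and link consecutive integers in both directions. For $1\le j\le q-2$, add the links $j+2\to j$ and $-(j+2)\to-j$. The two ends of any link are within $2l$ of each other in both directions. So $\Gamma\le2l$, and $b^\star\le3\Delta l$.

Let $w_j=(\Delta/2)\operatorname{sign}(j)$. By [1, §3.4], under proportional control there are a scalar $\bar w$ and a vector $\phi$ such that $x(t)-\bar wt\mathbf 1\to\phi$ and $\dot x\to\bar w\mathbf 1$. Symmetry gives $x_0\equiv0$, so $\bar w=0$. Taking limits in the control law and using (2),
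$$
\sum_{i\,\mid\, i\to j}(\phi_j-\phi_i)=f_j,\qquad\text{where } f_j=\frac{w_j}{k}+l\sum_{i\,\mid\, i\to j}w_i .
$$
For $j\ge1$ we have $f_j\ge(\Delta/2)(l+1/k)$. In terms of $D_j=\phi_j-\phi_{j-1}$, the equations for $j\ge1$ read
$$
D_q=f_q,\qquad D_{q-1}=f_{q-1}+D_q,\qquad D_j=f_j+2D_{j+1}+D_{j+2}\quad(j\le q-2).
$$
Hence $D_1\ge2^{q-1}(\Delta/2)(l+1/k)$. Finally, $\tilde\beta_{0\to1}(t)\to-D_1$. ∎

## 5 Linear controllers

The controller of Theorem 1 is nonlinear. We now ask how much of the loss in Proposition 1 is due to linearity itself.

For $t\ge0$ define
$$
\delta(t)=\min_P\,\max_{i\to j}\tfrac12\|P_i-P_j\|_1,\qquad \Gamma^{\mathrm{lin}}=\sup_{t>0}\,t\,\delta(t).
$$
The minimum is over families of probability vectors $P_j\in\mathbb R^n$ with $P_j$ supported on $N_j(t)$. The function $\delta$ changes only at values of $\tau$, and vanishes for large $t$. So $\Gamma^{\mathrm{lin}}$ can be computed by solving at most $n^2$ linear programs.

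**Theorem 2.** *For every network, $b^{\mathrm{lin}}\le2\Delta(\Gamma^{\mathrm{lin}}+l^{\max})$. If all latencies equal $l$, then also*
$$
b^{\mathrm{lin}}\ge\Delta\bigl(\Gamma^{\mathrm{lin}}/8-l/2\bigr).
$$

*Proof.* Let $P(t)$ attain $\delta(t)$. For $m\in\mathbb Z$ set
$$
X_j(2^m;w)=2^mP_j(2^{m-1})^{\mathsf T}w .
$$
Interpolate linearly between these times, and let $X_j(0;w)=0$. Then $U_j=X_j-w_jt$ is local, and linear in $w$. On $[2^{m-1},2^m]$ its slope is
$$
2P_j(2^{m-1})^{\mathsf T}w-P_j(2^{m-2})^{\mathsf T}w-w_j ,
$$
which has magnitude at most $2\Delta$ for admissible $w$. Across any link, at time $2^m$ we have
$$
|X_i-X_j|\le2^m\Delta\,\delta(2^{m-1})\le2\Delta\Gamma^{\mathrm{lin}},
$$
and so the last bound holds at all times. Equation (3) and Lemma 2 give the first claim.

For the second claim, suppose a linear controller achieves $b\mathbf 1$, and write $x_j(t;w)=R_j(t)^{\mathsf T}w$. By Lemma 1, $R_j(t)$ is supported on $N_j(t)$, and $\mathbf 1^{\mathsf T}R_j(t)=t$. Maximizing (2) over admissible $w$ gives, for every link $i\to j$,
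$$
\|R_i(t-l)-R_j(t)\|_1\le\gamma,\qquad\text{where }\gamma=2b/\Delta+l .
$$
Since $R_j(0)=0$, induction gives $\|R_j(ml)\|_1\le m\gamma$.

Given $t\ge l$, let $q=\lfloor t/l\rfloor$ and $Z_j=\sum_{m=1}^qR_j(ml)$. Then $Z_j$ is supported on $N_j(t)$, and $\|Z_j\|_1\ge lq(q+1)/2$. For a link $i\to j$, the vector
$$
Z_i-Z_j=R_i(ql)+\sum_{m=1}^q\bigl(R_i((m-1)l)-R_j(ml)\bigr)
$$
has norm at most $2q\gamma$. Applying (1) to the vectors $\widehat Z_j$ gives $\delta(t)\le4\gamma/(l(q+1))$, and so $t\delta(t)\le4\gamma$. For $t<l$ the same bound holds because $\delta\le1$. Thus $\Gamma^{\mathrm{lin}}\le8b/\Delta+4l$. ∎

### 5.1 An upper bound on the cost of linearity

We use two known results.

**Tree embeddings** [7]. Let $d_0$ be a metric on $n$ points, with nonzero distances in $[1,n]$. There is a random rooted tree $\mathcal T$ whose leaves are the points, with the following properties. All leaves have the same depth $H=O(\log n)$, and edges at the same depth have the same length. The tree metric satisfies $d_{\mathcal T}\ge d_0$ and $\mathbb E\,d_{\mathcal T}(i,j)\le O(\log n)\,d_0(i,j)$.

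**Set cover** [8]. Consider a family of subsets of an $n$-element set, with nonnegative costs, in which every cover costs at least $K$. Then there are nonnegative weights on the elements, with total $K/(1+\ln n)$, such that no set in the family weighs more than its cost. This is the dual form of the bound for the greedy algorithm. If there is no cover, it holds by placing all of the weight on an uncovered element.

The next proof is a dual version, with no prescribed root, of the argument of Garg, Konjevod and Ravi [9] for group Steiner trees.

**Theorem 3.** *There is an absolute constant $C$ such that, for every network,*
$$
\Gamma\le\Gamma^{\mathrm{lin}}\le C\,\Gamma\log^3n .
$$
*Consequently $b^{\mathrm{lin}}\le2C\Delta\Gamma\log^3n+2\Delta l^{\max}=O\bigl((b^\star+\Delta l^{\max})\log^3n\bigr)$.*

*Proof.* Suppose $t<\rho(W)$, and let $P$ attain $\delta(t)$. For each $y$, some node $v$ of $W$ has $P_v(y)=0$. Therefore
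$$
P_{v_0}(y)\le\sum_s\bigl(P_{v_{s-1}}(y)-P_{v_s}(y)\bigr)^+ .
$$
Summing over $y$ gives $1\le|W|\,\delta(t)$. This proves $\Gamma\le\Gamma^{\mathrm{lin}}$.

For the other inequality, fix $t$. If no chain has $\rho(W)>t$, then some node lies in every view, and $\delta(t)=0$. Otherwise let $r$ be the least length of such a chain. Since $t/r\le\Gamma$, it is enough to show that $\delta(t)=O(r^{-1}\log^3n)$.

Let $d_0(i,j)$ be the least length of a chain from $i$ to $j$, and fix a tree $\mathcal T$ from the embedding of $d_0$. A *branch* at a tree vertex $v$ is a subtree $S$ which contains $v$ and otherwise only descendants of $v$. Write $\operatorname{len}(S)$ for its total edge length, and let
$$
\operatorname{miss}(S)=\bigcup_{j\in S\cap\mathcal V}\bigl(\mathcal V\setminus N_j(t)\bigr).
$$
If $\operatorname{miss}(S)=\mathcal V$, then a tour of $S$ yields a chain with $\rho>t$ and length at most $2\operatorname{len}(S)$. In that case $\operatorname{len}(S)\ge r/2$.

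Let $v$ have height $h$ above the leaves. Call a nonnegative measure $\phi$ on $\mathcal V$ *good at $v$* if
$$
(h+1)\,\phi(\operatorname{miss}S)\le\operatorname{len}(S)\qquad\text{for every branch $S$ at $v$.}
$$
A measure that is good at a leaf $j$ is supported on $N_j(t)$. A union of branches at $v$ is again a branch at $v$, so any cover of $\mathcal V$ by sets $\operatorname{miss}(S)$ costs at least $r/2$. By the set cover bound, every vertex has a good measure of mass
$$
\mu=\frac{r}{2(H+1)(1+\ln n)} .
$$

We next show that a good measure can be passed to a child at small cost. Let $\phi$ be good at $v$, and let $v'$ be a child of $v$, joined to it by an edge of length $\ell$. Choose a branch $S^*$ at $v'$ which maximizes
$$
h\,\phi(\operatorname{miss}S)-\operatorname{len}(S).
$$
The maximum is nonnegative, as the branch $\{v'\}$ shows. Let $\phi'$ be $\phi$ with its mass on $\operatorname{miss}(S^*)$ removed. For any branch $S$ at $v'$, comparing $S\cup S^*$ with $S^*$ gives $h\,\phi'(\operatorname{miss}S)\le\operatorname{len}(S)$. So $\phi'$ is good at $v'$. Since $\phi$ is good at $v$,
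$$
(h+1)\,\phi(\operatorname{miss}S^*)\le\operatorname{len}(S^*)+\ell\le h\,\phi(\operatorname{miss}S^*)+\ell .
$$
Hence $\|\phi-\phi'\|_1\le\ell$.

Now take the greatest height at which vertices are within distance $\mu/2$ of the leaves below them. At each vertex of this height, choose a good measure of mass $\mu$ and pass it down the tree. Each leaf $j$ receives a measure $\phi_j$ of mass at least $\mu/2$, supported on $N_j(t)$.

If $i$ and $j$ lie below the same starting vertex, then $\|\phi_i-\phi_j\|_1\le d_{\mathcal T}(i,j)$, and (1) gives
$$
\tfrac12\|\widehat\phi_i-\widehat\phi_j\|_1\le2\,d_{\mathcal T}(i,j)/\mu .
$$
If they do not, then $d_{\mathcal T}(i,j)>\mu$, and the same inequality holds trivially.

Finally, let $P_j=\mathbb E\,\widehat\phi_j$, averaged over the random tree. The ends of a link have $d_0=1$, so $\delta(t)\le O(\log n)/\mu=O(r^{-1}\log^3n)$. The bounds on $b^{\mathrm{lin}}$ follow from Theorems 1 and 2. ∎

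### 5.2 A lower bound on the cost of linearity

An instance of the *group Steiner tree* problem consists of a connected undirected graph $F$ with edge costs, a root vertex, and a list of nonempty vertex sets called groups. Its value $\mathrm{OPT}$ is the least cost of a tree which contains the root and meets every group. The value $\mathrm{LP}\le\mathrm{OPT}$ of the *flow relaxation* is the least cost of edge capacities which support a unit flow from the root to each group separately.

Finding a short chain with $\rho(W)>t$ is a problem of this kind, since the chain must meet each of the sets $\{j\mid y\notin N_j(t)\}$. We now show that every instance arises from a network. The difficulty is that wires added to create prescribed views also create new chains, and these must not increase $\Gamma$.

**Theorem 4.** *Given a group Steiner instance with unit edge costs and $\mathrm{OPT}\ge1$, one can construct in polynomial time an integer $T$ and a network with unit latencies such that*
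$$
\frac{\Delta T}{5\,\mathrm{OPT}}\le b^\star\le\frac{2\Delta T}{\mathrm{OPT}},\qquad b^{\mathrm{lin}}\ge\frac{\Delta T}{40\,\mathrm{LP}} .
$$

*Proof.* Add the root as a group of its own, and discard any group which contains every vertex. For a vertex $p$ of $F$, let $Y_p$ be the set of groups not containing $p$. It is nonempty because $\mathrm{OPT}\ge1$. Let $M$ be 64 times the number of edges of $F$, and let $T=M^2$. Then $T/\mathrm{OPT}\ge64M\ge4096$, and $\mathrm{LP}\ge1$.

*Construction.* Create a node $y$ for each group, and nodes $p,p',p''$ for each vertex of $F$. Add the following, using new interior nodes for every path.

1. For each $p$ and each $y\in Y_p$, add a two-way *slow path* of $T$ steps from $y$ to $p''$.
2. For each such pair, add a one-way *fast path* of $M$ steps from $y$ to $p'$. Number both paths from $0$ at $y$. For $1\le m\le M$, add a link from slow node $mM$ to fast node $m$, keeping one copy of $p''\to p'$.
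3. For each $p$, add a one-way *tail* of $M$ steps from $p'$ to $p$.
4. For each edge $\{p,q\}$ of $F$, add a *junction* node with incoming links from $p$ and from $q$.

Call the result the *core*. Finally add a *hub*, joined to each core node by a two-way *spoke* of $T$ steps. The network is strongly connected. The hub reaches every node within $T$ steps, so $\rho(W)\le T$ for every chain.

*What the vertices of $F$ can hear.* We claim that each node $z$ has an associated group $y(z)$ such that
$$
d(z,p)\ge T\qquad\text{for every vertex $p$ in the group } y(z). \tag{6}
$$
A path of fewer than $T$ steps which ends in the core avoids the hub. So any group will do for the hub, and a spoke node may use the group of the core node on its spoke. For core nodes we need only consider paths within the core.

A junction reaches no vertex of $F$ in this way. A node on the tail of $p$, or in the interior of a fast path to $p'$, reaches only the vertex $p$. For such a node any group in $Y_p$ will do.

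It remains to consider a node $z$ on the slow path from $y$ to $p''$. Every group node other than $y$ is at least $T$ steps from $z$. A path from $z$ to a vertex $q\ne p$ must visit a slow path ending at $q''$, and so must visit a group node in $Y_q$. Thus $d(z,q)<T$ implies $y\in Y_q$. Since also $y\in Y_p$, we may take $y(z)=y$. This proves (6).

*A lower bound on $\Gamma$.* A tour of an optimal tree, passing through junctions, is a chain of length at most $4\,\mathrm{OPT}$ which meets every group. By (6) it has $\rho\ge T-1$. Hence $\Gamma\ge(T-1)/(4\,\mathrm{OPT})$.

*An upper bound on $\Gamma$.* We show that $\Gamma\le T/\mathrm{OPT}$. Chains of length at least $\mathrm{OPT}$ satisfy this bound because $\rho\le T$. For $1\le|W|<\mathrm{OPT}$, it is enough to prove $\rho(W)\le4M|W|$.

If $W$ avoids the core, then it uses only two-way links, and $\rho(W)\le|W|$. Otherwise it is too short to reach the hub. Deleting its parts along spokes leaves a chain $W'$ in the core, and every node of $W$ is reachable from a node of $W'$ within $|W|$ steps. So it is enough to find a node which reaches all of $W'$ within $3M|W|$ steps. We may assume $|W'|\ge1$.

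Suppose first that $W'$ contains no junction. Give each of its nodes an *anchor*. A slow node is its own anchor, fast node $m$ has slow node $mM$ as its anchor, and a node on the tail of $p$ has $p''$. Each anchor reaches its node within $M+1$ steps. The anchors of adjacent nodes are within $M$ steps of each other, in both directions. So the first anchor reaches all of $W'$ within $M|W|+M+1\le3M|W|$ steps.

Suppose instead that $W'$ contains a junction. Since $|W'|<M$, it stays within the tails and junctions. It contains the end $p$ of every tail that it meets, and an in-neighbor of every junction that it meets. The vertices of $F$ on it are connected by fewer than $\mathrm{OPT}$ edges of $F$, so they all lie outside some group $y$. Using the fast paths, the node $y$ reaches all of $W'$ within $2M+1$ steps.

*A lower bound on $\Gamma^{\mathrm{lin}}$.* Let $P$ attain $\delta=\delta(T-2)$. For a group $y$ and a vertex $p$, define
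$$
\psi_y(p)=\sum_{z\,\mid\, y(z)=y}P_p(z).
$$
Then $\sum_y\psi_y(p)=1$, and by (6) the function $\psi_y$ vanishes on the group $y$. The ends of an edge $\{p,q\}$ of $F$ share a junction, so
$$
\sum_y|\psi_y(p)-\psi_y(q)|\le\|P_p-P_q\|_1\le4\delta .
$$
Let $\kappa_{pq}$ be optimal capacities for the relaxation. Decomposing the unit flow to the group $y$ into paths gives
$$
\psi_y(\text{root})\le\sum_{\{p,q\}}\kappa_{pq}\,|\psi_y(p)-\psi_y(q)| .
$$
Summing over $y$ gives $1\le4\delta\,\mathrm{LP}$. Hence $\Gamma^{\mathrm{lin}}\ge(T-2)/(4\,\mathrm{LP})$.

The stated bounds now follow from Theorems 1 and 2. The additive terms are absorbed because $T/\mathrm{LP}\ge T/\mathrm{OPT}\ge4096$. ∎

Two known lower bounds now transfer to bittide. Let $N$ denote the size of a group Steiner instance. Halperin, Kortsarz, Krauthgamer, Srinivasan and Wang [10] give arbitrarily large instances with
$$
\mathrm{OPT}/\mathrm{LP}=\Omega\bigl((\log N/\log\log N)^2\bigr).
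$$
Halperin and Krauthgamer [11] show that, for fixed $\varepsilon>0$, the value $\mathrm{OPT}$ cannot be approximated within $\log^{2-\varepsilon}N$ in polynomial time, unless NP has randomized quasi-polynomial-time algorithms.

**Corollary 2.** *There are arbitrarily large networks with unit latencies for which $b^\star\ge\Delta$ and*
$$
b^{\mathrm{lin}}/b^\star=\Omega\bigl((\log n/\log\log n)^2\bigr).
$$
*For fixed $\varepsilon>0$, no polynomial-time algorithm approximates $b^\star$ within a factor $\log^{2-\varepsilon}n$, even for unit latencies, unless NP has randomized quasi-polynomial-time algorithms.*

*Proof.* We first reduce to unit costs. Suppose there are $K$ groups and $m$ edges, and let $R>0$ be the largest distance from the root to a group. Then $R\le\mathrm{LP}\le\mathrm{OPT}\le KR$.

Capping the costs at $KR$ preserves $\mathrm{OPT}$ and does not increase $\mathrm{LP}$. Next round each cost up to a positive multiple of $R/m$. This adds at most $R$ to each value, since capacities need not exceed one. Subdividing the edges and rescaling now gives a unit-cost instance of polynomial size. Apart from the known scale factor, $\mathrm{OPT}$ has grown by a factor between one and two, and $\mathrm{LP}$ has at most doubled.

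Theorem 4 then gives a network with $n$ polynomial in $N$, in which $b^{\mathrm{lin}}/b^\star\ge\mathrm{OPT}/(160\,\mathrm{LP})$ in terms of the original values. Moreover $b^\star$ determines $\mathrm{OPT}$ within a constant factor. Apply [10] and [11]. ∎

## 6 Related work

The bittide control problem, including the requirement that buffers never overflow or underflow, was formulated in [2]. The directed fluid model with latencies and the steady initial conditions are taken from [1], which is the closest earlier work. Other analyses treat proportional-integral control [3], reframing [4] and frame rotation [5]. Each of these studies a particular controller, whereas Theorem 1 optimizes over all of them. The hardware in [6] uses counters in place of buffers until the clocks have converged. For such a system, our bounds describe the range of those counters.

Gradient clock synchronization [12] asks for small phase differences between neighbors. On undirected networks with adversarial drift and delays, the optimal difference is logarithmic in the diameter [13]. Lenzen [14] obtains much smaller bounds when the errors vary slowly. Those models allow disturbances that ours does not. Corollary 1 instead gives an exact value for each directed network, and the two-ring example shows that with one-way links this value can be linear in $n$ even when frequencies and delays are constant.

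The lower bound in Theorem 1 is an indistinguishability argument of a kind standard in distributed computing. The nearest precedent is the bound of Függer, Nowak and Schwarz [15] on contraction rates for consensus, in terms of the length of such chains. Common sources also appear in the nonsplit graphs of [16]. The integral over level sets in our upper bound is the Choquet integral, or Lovász extension [17].

That nonlinear decentralized controllers can outperform linear ones has been known since Witsenhausen [18]. Limits of linear local feedback on lattices, with quadratic costs, are studied in [19]. The quantity $\delta(t)$ is a directed analogue of the slowly varying measures in Yu's property A [20], and of the partitions of unity of Lee and Naor [21]. The three logarithms in Theorem 3 have the same origins as those in [9]. The hard instances behind Corollary 2 are those of [10, 11], and our contribution there is their realization as networks. For recent work on approximating group Steiner trees, which we do not use, see [22, 23].

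## 7 Conclusions

In the fluid model with steady initial conditions, the buffer size that a directed bittide network requires is set by how soon the nodes of a short chain can hear from a common oscillator. This determines the optimal excursion to within $\Delta l^{\max}$. Proportional control can exceed the optimum exponentially. The worst-case ratio $b^{\mathrm{lin}}/(b^\star+\Delta l^{\max})$ lies between order $(\log n/\log\log n)^2$ and order $\log^3n$. We have not closed this gap, and by Theorem 4 any larger integrality gap for the flow relaxation raises its lower end.

For scale, the 125 MHz oscillators of [6] have a tolerance of $\pm98$ ppm. With the 270 ns latency used in [1], the error term $\Delta l^{\max}$ is below 0.01 frames, and $\Delta\Gamma$ reaches one frame when $\Gamma$ is about 40 µs. In smaller networks, buffers of many frames are therefore not forced by propagation delay.

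Our upper bounds use exact measurements, a known network, constant base frequencies, and controllers that depend on the time since startup. It remains open how closely they can be approached with discrete frames, drifting oscillators, or time-invariant controllers of low order.
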